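# Sharp growth of error bound constants and stationary sequences for convex inequalities in Banach spaces

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The basic error bound for a convex inequality is due to Robinson [16]; see also Mangasarian [12]. For a convex function $f$ on a normed space and a level $t>f(0)$ it reads

$$d(x,[f\le t])\le \frac{\|x\|}{t-f(0)}\,\max\{f(x)-t,0\}\qquad\forall\,x\in\operatorname{dom}f. \tag{1}$$

The factor $\|x\|$ cannot always be replaced by a constant. Conditions under which it can, so that a global error bound holds, are given in [5, 8, 9] for general convex functions and in [10, 11] for certain polynomial ones. Later characterizations can be found in [2, 7, 17].

The dual side of the subject is the class $\mathcal F$ of Auslender and Crouzeix [1], formed by the convex functions whose stationary sequences are minimizing. Zălinescu [18] treats both topics by means of functions of the level $t$, among them the error bound modulus $l_f(t)$ and the least slope $\overline r_f(t)$. He shows that most of what was known about their positivity in $\mathbb R^n$ persists in reflexive Banach spaces.

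We ask what happens when these numbers vanish. Both are infima, and for $t>\inf f$ they can approach $0$ only along unbounded sequences. How fast can they do so? For general convex functions we know of no earlier answer beyond (1). It turns out that the answer determines the dimension of the space.

Let $\alpha_f(t,R)$ be the best error bound constant on the ball of radius $R$. We prove that, for every lower semicontinuous convex function on a normed space of finite dimension $n\ge2$ and every $t>f(0)$,

$$\left(\int_0^\infty\Big(\frac{\alpha_f(t,R)}{R}\Big)^{n/2}\frac{dR}{R}\right)^{2/n}\le\frac{c}{t-f(0)}. \tag{2}$$

The constant $c$ depends neither on the norm nor on $n$, and (1) is the limiting case $n=\infty$.

There is no other restriction on the growth. Every positive nondecreasing function for which the integral converges at infinity occurs, up to constant factors in its value and its argument, and it occurs for a real-analytic $f$. In an infinite dimensional Banach space, every positive nondecreasing function which is $O(R)$ occurs for a Lipschitz $f$, so the order in (1) cannot be improved there. The same results hold for the reciprocal of the least slope. In Section 5 they yield an exact test for the rates of stationarity, along geometrically growing radii, which force a sequence to have a minimizing subsequence for all convex functions.

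We use the notation of [18]. In what follows $X$ is a real Banach space of dimension $n\in\{2,3,\dots\}\cup\{\infty\}$, with closed unit ball $U_X$ and unit sphere $S_X$. The proper lower semicontinuous convex functions on $X$ form the class $\Gamma(X)$. We write $[f\le t]$ for a level set, $\partial f$ for the subdifferential, $f_\infty$ for the asymptotic function and $N(C,y)$ for the normal cone.

The support function of a set $A$ is $\sigma_A$, and $e(A,B):=\sup_{x\in A}d(x,B)$ is the excess of $A$ over $B$. If $B$ is nonempty and convex, then

$$d(x,B)=\max_{x^*\in U_{X^*}}\big(\langle x,x^*\rangle-\sigma_B(x^*)\big),\qquad e(A,B)=\sup_{x^*\in U_{X^*}}\big(\sigma_A(x^*)-\sigma_B(x^*)\big), \tag{3}$$

the second formula being used for nonempty bounded $A$ and $B$. Suprema of empty families of nonnegative numbers are $0$, and $1/\infty=0$. A constant is *absolute* if it depends on nothing, in particular not on $X$.

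## 2 Error bounds on balls

For $f\in\Gamma(X)$, $t>\inf f$ and $R>0$ set

$$\alpha_f(t,R):=\sup\left\{\frac{d(x,[f\le t])}{f(x)-t}\;\middle|\;\|x\|\le R,\ t<f(x)<\infty\right\},$$

$$\beta_f(t,R):=\sup\left\{\frac1{d(0,\partial f(x))}\;\middle|\;\|x\|\le R,\ f(x)\ge t\right\}.$$

As $R\to\infty$ these numbers increase to $1/l_f(t)$ and $1/\overline r_f(t)$, respectively. Thus the global error bound holds at the level $t$ exactly when $\alpha_f(t,\cdot)$ is bounded. By [18, Prop. 3.1], $f\in\mathcal F$ exactly when $\beta_f(t,\cdot)$ is bounded for every $t>\inf f$.

For example, $f(x)=\|x\|-x_1$ on the Euclidean plane satisfies $\|\nabla f(x)\|^2=2f(x)/\|x\|$. Hence $\beta_f(1,R)=\sqrt{R/2}$ for $R\ge1/2$.

**Proposition 2.1** Let $f\in\Gamma(X)$, $f(0)<s<t$ and $R>0$. Then

(i) $\alpha_f(t,R)\le\alpha_f(s,R)$ and $\beta_f(t,R)\le\alpha_f(s,R)$;

(ii) $\alpha_f(t,R)\le\beta_f(t,2R)$;

(iii) $(t-s)\,\alpha_f(t,R)\le e\big([f\le t]\cap2RU_X,\,[f\le s]\big)$.

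*Proof.* If $f(x)\ge t$ and $x^*\in\partial f(x)$, then $f(x)-s\le\|x^*\|\,\|x-z\|$ for all $z\in[f\le s]$. This gives the second inequality in (i).

Now let $\|x\|\le R$ and $t<f(x)<\infty$, and put $d:=d(x,[f\le t])\in\,]0,R]$. For $z\in[f\le s]$ the point $x+\frac{f(x)-t}{f(x)-s}(z-x)$ lies in $[f\le t]$. Therefore

$$\frac d{f(x)-t}\le\frac{d(x,[f\le s])}{f(x)-s}, \tag{4}$$

which completes the proof of (i).

Points outside $2RU_X$ are farther from $x$ than $0$ is. So $d(x,[f\le s])\le d+\varepsilon$, where $\varepsilon$ is the excess in (iii). Inserting this in (4) we get $(t-s)d\le\varepsilon(f(x)-t)$, which proves (iii).

For (ii), take $\lambda\in\,]0,d[$ and put $h:=\max\{f-t,0\}$. Ekeland's principle gives a point $z$ with $\|z-x\|\le\lambda$ which minimizes $h+\lambda^{-1}h(x)\|\cdot-z\|$. This point belongs to the open set where $f>t$, so $d(0,\partial f(z))\le\lambda^{-1}h(x)$. Since $\|z\|\le2R$, we obtain $\beta_f(t,2R)\ge\lambda/(f(x)-t)$. Let $\lambda\to d$. □

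To measure growth, define for a nondecreasing $\omega:\,]0,\infty[\,\to[0,\infty[$ and $p\in[1,\infty[$

$$I_p(\omega):=\left(\int_0^\infty\Big(\frac{\omega(R)}R\Big)^p\frac{dR}R\right)^{1/p},\qquad I_\infty(\omega):=\sup_{R>0}\frac{\omega(R)}R .$$

We write $\omega\in\Omega_p$ if the same expression, taken over $R\ge1$ only, is finite. By monotonicity on the intervals $[R,2R]$,

$$I_p(\omega)\le2\,\big\|(2^{-k}\omega(2^k))_{k\in\mathbb Z}\big\|_p,\qquad \big\|(\omega(R_k)/R_k)_k\big\|_p\le3\,I_p(\omega)\quad\text{if }R_{k+1}\ge2R_k>0. \tag{5}$$

We write $\omega_1\sim\omega_2$ if, for some $c\ge1$, we have $c^{-1}\omega_1(R/c)\le\omega_2(R)\le c\,\omega_1(cR)$ for all large $R$. This equivalence relation preserves $\Omega_p$.

Proposition 2.1 only localizes known arguments. Part (i) follows [18, Prop. 3.6], part (ii) is the usual application of Ekeland's principle [2], and part (iii) underlies the bounded excess condition of [5, 8].

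## 3 Decreasing sequences of convex sets

This section contains the geometric part of the proofs. The uniformity of the constants comes from Milman's theorem on M-ellipsoids ([13]; see [15, Ch. 7]), which we use in the following form.

*There is an absolute constant $\mu\ge1$ such that every normed space $Y$ of finite dimension $m$ carries a scalar product, with unit ball $E$, having the following property. When $Y^*$ is identified with $Y$ by this product, each of $U_Y$ and $U_{Y^*}$ is covered by at most $\mu^m$ translates of $E$. Moreover, $E$ is covered by at most $\mu^m$ translates of $U_Y$, and also by at most $\mu^m$ translates of $U_{Y^*}$.*

We denote the scalar product by $(\cdot\mid\cdot)$ and its norm by $|\cdot|$. Let $V_m$ be the volume of the Euclidean unit ball of $\mathbb R^m$, with $V_0=1$. Comparison with a double cone and with a cylinder gives

$$2V_{m-1}/m\le V_m\le2V_{m-1}. \tag{6}$$

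**Proposition 3.1** Let $Y$ be a normed space of finite dimension $m\ge1$ and $p:=(m+1)/2$. Assume that $y_k\in U_Y$, $y_k^*\in U_{Y^*}$ and $a_k\in[0,1]$, for $1\le k\le N$, satisfy

$$\langle y_k-y_j,y_k^*\rangle\ge a_k\qquad\text{whenever }k<j.$$

Then $\sum_ka_k^p\le(144\mu^4)^p$.

*Proof.* Assume first that $Y$ is Euclidean, with unit ball $E$, and discard the indices with $a_k=0$. Normalizing the functionals, we get unit vectors $u_k$ such that $(y_k-y_j\mid u_k)\ge a_k$ for $k<j$; for the last index any unit vector will do. Consider the caps

$$Q_k:=y_k+\{y\in E\mid(y\mid u_k)>1-a_k\}\subset2E .$$

They are pairwise disjoint. Indeed, for $k<j$ and $z\in Q_j$ we have $(z\mid u_k)\le(y_k\mid u_k)+1-a_k$, so $z\notin Q_k$.

Apart from a null set, $Q_k$ contains a cone of height $a_k$ and base radius $\sqrt{a_k}$. Its volume is therefore at least $V_{m-1}a_k^p/m$. By (6),

$$\sum_ka_k^p\le m2^{m+1}\le16^p .$$

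In the general case, Milman's theorem splits the indices into at most $\mu^{2m}\le\mu^{4p}$ classes, in each of which $|y_k-y_j|\le2$ and $|y_k^*-y_j^*|\le2$. Fix a class and an index $i$ in it. Introduce a second Euclidean norm by

$$|y|_1^2:=|y|^2+\langle y,y_i^*\rangle^2 .$$

For $k$ in the class we have $|y_k-y_i|_1^2\le4+4<9$, and

$$|\langle y,y_k^*\rangle|\le2|y|+|\langle y,y_i^*\rangle|\le3|y|_1\qquad\forall\,y\in Y.$$

So the Euclidean case applies to $(y_k-y_i)/3$, $y_k^*/3$ and $a_k/9$. The sum of the $a_k^p$ over the class is at most $144^p$, and it remains to add over the classes. □

The next result shows that the exponent is the right one in every normed space.

**Proposition 3.2** Let $Y$ be a normed space of dimension $m\in\{1,2,\dots\}\cup\{\infty\}$, let $p:=(m+1)/2$ and $M:=256\mu^{10}$. Let $(a_k)_{k\ge0}$ be a positive sequence with $\|(a_k)\|_p\le1$. Then there are closed convex sets $U_Y\supset K_0\supset K_1\supset\cdots$, all containing $0$, such that

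$$a_k/M\le e(K_k,K_{k+1})\le a_k\qquad\forall\,k\ge0 .$$

If $m<\infty$, their diameters can be taken to tend to $0$.

*Proof.* Let first $m=\infty$. Choose successively $y_k\in S_Y\cap\bigcap_{j<k}\ker y_j^*$ and $y_k^*\in S_{Y^*}$ with $\langle y_k,y_k^*\rangle=1$. Put

$$K_k:=\{y\in U_Y\mid\langle y,y_j^*\rangle\le1-a_j\ \ \forall\,j<k\}.$$

Then $y_k\in K_k$, $d(y_k,K_{k+1})\ge a_k$ and $(1-a_k)K_k\subset K_{k+1}$. Hence $e(K_k,K_{k+1})=a_k$.

Now let $m<\infty$. Take $E$ from Milman's theorem and put

$$W:=E\cap U_Y\cap U_{Y^*},\qquad\theta:=1/(2\mu^2),\qquad\varepsilon:=\theta^4/8 .$$

Some set of the form $A=E\cap(y+U_Y)\cap(y'+U_{Y^*})$ has volume at least $\mu^{-2m}V_m$. Since $\frac12(A-A)\subset W$, the Brunn–Minkowski inequality gives $\operatorname{vol}W\ge(2\theta)^mV_m$.

Let $\tau_k:=(\sum_{j\ge k}a_j^p)^{1/p}\le1$. This sequence decreases to $0$, and $0\le\tau_k-a_k\le\tau_{k+1}$.

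Start from $K_0:=\tau_0W$. Given $K_k$, choose $y_k\in K_k$ of largest Euclidean norm $\rho_k:=|y_k|$, and set

$$Q_k:=\{y\in\rho_kE\mid(y\mid y_k)>\rho_k(\rho_k-\varepsilon a_k)\},\qquad K_{k+1}:=(K_k\setminus Q_k)\cap\tau_{k+1}W .$$

As $K_k\subset\rho_kE$, removing $Q_k$ amounts to intersecting with a closed half-space. Thus the sets remain compact and convex, and $K_k=\tau_kW\setminus\bigcup_{j<k}Q_j$. We show by induction that $0\in K_k$ and

$$\theta\tau_k\le\rho_k\le\tau_k . \tag{7}$$

Assume (7) for all $j<k$. Then $\varepsilon a_j\le\rho_j/2$, so every point of $Q_j$ has Euclidean norm greater than $\theta\tau_j/2$. In particular $0\in K_k$. Also, $Q_j$ can meet $\tau_kW$ only if $\tau_j<T:=2\tau_k/\theta$. Let $J$ be the set of such $j<k$; then $\sum_{j\in J}a_j^p\le T^p$.

The cap $Q_j$ lies in a cylinder of height $\varepsilon a_j$ and radius $(2\rho_j\varepsilon a_j)^{1/2}$. Using (6) and $2p-1=m$, we obtain

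$$\sum_{j\in J}\operatorname{vol}Q_j\le V_{m-1}(2T)^{p-1}\varepsilon^pT^p\le\tfrac12\big(m2^{p-1}\theta^{-2m}\varepsilon^p\big)(2\theta\tau_k)^mV_m .$$

The first parenthesis on the right is at most $(8\theta^{-4}\varepsilon)^p=1$. Hence

$$\operatorname{vol}K_k\ge\tfrac12(2\theta\tau_k)^mV_m\ge(\theta\tau_k)^mV_m,$$

which gives $\rho_k\ge\theta\tau_k$. The other inequality in (7) follows from $W\subset E$.

The functional $\tau_k^{-1}(\cdot\mid y_k)$ belongs to $U_{Y^*}$, because $y_k\in\tau_kW$. Therefore

$$d(y_k,K_{k+1})\ge\rho_k\varepsilon a_k/\tau_k\ge\theta\varepsilon a_k=a_k/M .$$

Finally, let $\lambda:=1-a_k/\tau_k\in[0,1]$. Then $\lambda\tau_k\le\tau_{k+1}$ and, by (7), $\lambda\rho_k\le\rho_k-\varepsilon a_k$. So $\lambda K_k\subset K_{k+1}$. Since $K_k\subset\tau_kU_Y$, we get $e(K_k,K_{k+1})\le(1-\lambda)\tau_k=a_k$. □

Adding a ball to a convex set and counting disjoint pieces near the boundary is the method of Dudley [6] and Bronshtein and Ivanov [4] in polytopal approximation. For that problem, Naszódi, Nazarov and Ryabogin [14] obtained bounds uniform in the body by using the Santaló inequality and its reverse. Nested planar sets obtained by cutting off caps were used by Bolte, Daniilidis, Ley and Mazet [3] to construct a convex function which fails the Kurdyka–Łojasiewicz inequality near its compact set of minimizers. Proposition 3.2 develops this cutting idea.

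## 4 Growth of the error bound constant

We begin with the improvement of (1).

**Theorem 4.1** There is an absolute constant $c_1$ such that, for every $f\in\Gamma(X)$ and $t>f(0)$,

$$I_{n/2}\big(\alpha_f(t,\cdot)\big)\le\frac{c_1}{t-f(0)},\qquad I_{n/2}\big(\beta_f(t,\cdot)\big)\le\frac{c_1}{t-f(0)} .$$

Consequently $\alpha_f(t,\cdot)$ and $\beta_f(t,\cdot)$ belong to $\Omega_{n/2}$ for every $f\in\Gamma(X)$ and $t>\inf f$.

*Proof.* It suffices to prove the first inequality. The second then follows from Proposition 2.1(i) by letting $s\uparrow t$. For the last assertion, move the origin to a point $x_0$ with $f(x_0)<t$ and use $RU_X\subset x_0+(R+\|x_0\|)U_X$.

Put $p:=n/2$, $\delta:=t-f(0)$ and $C:=[f\le t]$. By convexity,

$$\frac{\delta}{\delta+f(x)-t}\,x\in C\qquad\text{whenever }t<f(x)<\infty . \tag{8}$$

This gives (1), and hence the case $n=\infty$. Let $n<\infty$, and for $k\in\mathbb Z$ set

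$$b_k:=\sup\left\{\frac{\langle y,y^*\rangle}{\|y\|}\;\middle|\;y\in C,\ 2^{k-1}<\|y\|\le2^k,\ y^*\in N(C,y)\cap U_{X^*}\right\}.$$

The quotients lie in $[0,1]$, because $0\in C$. We claim that

$$\|(b_k)\|_p\le2\cdot81\cdot432\,\mu^4 . \tag{9}$$

Take finitely many indices of the same parity, and for each of them a pair $(y_k,y_k^*)$ as in the definition of $b_k$. Put $z_k:=y_k/\|y_k\|$ and $a_k:=\langle z_k,y_k^*\rangle$. For $k<j$ we have $\|y_j\|\ge2\|y_k\|$ and $\langle y_j,y_k^*\rangle\le\langle y_k,y_k^*\rangle$, whence

$$\langle z_j,y_k^*\rangle\le a_k/2 .$$

The sphere $S_X$ has a $\frac14$-net with at most $9^n=81^p$ points. Group the indices according to a point $v$ of the net with $\|z_k-v\|\le\frac14$. For one group, choose $v^*\in S_{X^*}$ with $\langle v,v^*\rangle=1$, and put

$$s_k:=\langle z_k,v^*\rangle\in[\tfrac34,1],\qquad w_k:=s_k^{-1}z_k-v\in Y:=\ker v^* .$$

Then $\|w_k\|\le\frac23$, and for $k<j$ in the group

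$$\langle w_k-w_j,y_k^*\rangle=\frac{a_k}{s_k}-\frac{\langle z_j,y_k^*\rangle}{s_j}\ge a_k-\frac23a_k=\frac{a_k}3 .$$

Since $\dim Y=n-1$, Proposition 3.1 bounds the sum of the $a_k^p$ over the group by $(432\mu^4)^p$. Adding over the groups, taking suprema and combining the two parities, we obtain (9).

Now let $\|x\|\le2^{k-1}$ and $t<f(x)<\infty$. Let $y$ be a nearest point to $x$ in $C$; then $\|y\|\le2^k$. By (3) there is $y^*\in N(C,y)\cap U_{X^*}$ with $\langle x-y,y^*\rangle=d(x,C)$. Applying $y^*$ to the point in (8) gives

$$\delta\,d(x,C)\le(f(x)-t)\,\langle y,y^*\rangle .$$

In particular $y\neq0$, so $\langle y,y^*\rangle\le2^jb_j$ for some $j\le k$. It follows that

$$\delta\,\frac{\alpha_f(t,2^{k-1})}{2^{k-1}}\le2\sum_{j\le k}2^{j-k}b_j .$$

By Young's convolution inequality, the sequence on the right has $\ell^p$ norm at most $4\|(b_k)\|_p$. Now (5) and (9) finish the proof. □

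**Remark 4.1** Let $n<\infty$ and $t-f(0)=1$. By (5), the number of integers $k$ with $\alpha_f(t,2^k)\ge\varepsilon2^k$ is at most $(3c_1/\varepsilon)^{n/2}$. So (1) can be within a fixed factor of equality at only boundedly many dyadic scales.

The converse also holds with an absolute constant.

**Theorem 4.2** There is an absolute constant $c_2\ge1$ with the following property. Let $\omega$ be nondecreasing, zero on $]0,1[$ and positive on $[1,\infty[$, with $I_{n/2}(\omega)\le1$. Then there is a Lipschitz sublinear function $f:X\to\mathbb R_+$ such that every continuous convex $g$ with $f\le g\le f+\frac18$, in particular $g=f$, satisfies

$$c_2^{-1}\omega(R/c_2)\le\alpha_g(1,R)\le c_2\,\omega(c_2R)\qquad\forall\,R\ge1, \tag{10}$$

and the same inequalities with $\beta_g$ in place of $\alpha_g$. Moreover, if $n<\infty$, then:

(a) one such $g$ is real-analytic and Lipschitz, with Lipschitz gradient;

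(b) given $v\in S_X$ and $v^*\in S_{X^*}$ with $\langle v,v^*\rangle=1$, and a compact convex set $D\subset U_X\cap\ker v^*$ containing $0$, one can choose $f$ so that $[f\le0]=\mathbb R_+(v+D)$.

*Proof.* Fix $v$, $v^*$ and $D$ as in (b), with $D=\{0\}$ if $n=\infty$, and let $Y:=\ker v^*$. For $k\ge0$ put

$$\omega_k:=\omega(2^k)/3,\qquad a_k:=2^{-k}\omega_k .$$

By (5), $\|(a_k)\|_{n/2}\le1$; in particular $\omega_0\le1$. Take the sets $K_k\subset Y$ from Proposition 3.2, and let $L_k:=K_k+D\subset2U_Y$. By (3), $e(L_k,L_{k+1})=e(K_k,K_{k+1})$. Since $(\omega_k)$ is nondecreasing,

$$2^je(L_j,L_{k+1})\le\sum_{i=j}^k2^{j-i}\omega_i\le2\omega_k\qquad(0\le j\le k). \tag{11}$$

Define

$$A:=\operatorname{co}\Big(\{0\}\cup\bigcup_{k\ge0}2^k(v+L_k)\Big),\qquad C:=\operatorname{cl}(A+\omega_0U_X),$$

and let $f$ be the Minkowski gauge of $C$. It is sublinear and Lipschitz with constant $1/\omega_0$. For $g$ as in the statement we have $g(0)\le\frac18$ and

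$$(t-\tfrac18)\,C\subset[g\le t]\subset tC\qquad\forall\,t>\tfrac18 . \tag{12}$$

*The lower estimates.* Fix $k\ge0$. By (3) there are $y\in L_k$ and $y^*\in U_{Y^*}$ such that

$$\langle y,y^*\rangle-\sigma\ge a_k/(2M),\qquad\text{where }\sigma:=\sigma_{L_{k+1}}(y^*)\in[0,2].$$

Define $x^*\in X^*$ by $\langle sv+z,x^*\rangle:=\langle z,y^*\rangle-s\sigma$ for $s\in\mathbb R$ and $z\in Y$. As $|s|\le\|sv+z\|$ and $\|z\|\le2\|sv+z\|$, we have $\|x^*\|\le4$.

On $2^j(v+L_j)$ the functional $x^*$ is at most $0$ if $j>k$, and at most $2\omega_k$ if $j\le k$, by (11). Therefore

$$\sigma_C(x^*)\le2\omega_k+4\omega_0\le6\omega_k .$$

The point $x:=14M\,2^k(v+y)$ satisfies $\langle x,x^*\rangle\ge7\omega_k$. So $d(x,[g\le1])\ge d(x,C)\ge\omega_k/4$. Also $\|x\|\le42M\,2^k$, and $0<g(x)-1\le14M$ because $2^k(v+y)\in C$. Hence

$$\alpha_g(1,42M\,2^k)\ge\omega(2^k)/(168M).$$

By monotonicity, and since $\omega$ vanishes on $]0,1[$,

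$$\alpha_g(1,R)\ge\frac{\omega(R/(84M))}{168M}\qquad\forall\,R>0.$$

Together with Proposition 2.1(ii), this gives both lower estimates with $c_2:=168M$.

*The upper estimates.* Let $R\ge1$ and $x\in A\cap RU_X$. Write $x$ as a finite sum

$$x=\sum_k\lambda_k2^k(v+y_k),\qquad y_k\in L_k,\quad\lambda_k\ge0,\quad\sum_k\lambda_k\le1 .$$

Let $J:=\{k\ge0\mid2^k\le16R\}$. Since $\sum_k\lambda_k2^k=\langle x,v^*\rangle\le R$, we have $\sum_{k\notin J}\lambda_k\le\frac1{16}$. For $k\in J$, (11) provides $y_k'\in L_{k+4}$ with

$$2^k\|y_k-y_k'\|\le3\omega_{k+3}\le\omega(128R).$$

The point

$$x':=\sum_{k\in J}\frac{\lambda_k}2\,2^{k+4}(v+y_k')+\sum_{k\notin J}8\lambda_k\,2^k(v+y_k)$$

belongs to $A$, because its weights add up to at most $\frac12+\frac12$. Furthermore $\|x-\frac18x'\|\le\omega(128R)$.

Every point of $C\cap RU_X$ is within $2\omega_0$ of a point of $A\cap3RU_X$. Consequently

$$e\big(C\cap RU_X,\tfrac18C\big)\le2\omega(384R)\qquad\forall\,R\ge1 .$$

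Parts (i) and (iii) of Proposition 2.1, together with (12), now give

$$\max\{\alpha_g(1,R),\beta_g(1,R)\}\le\alpha_g(\tfrac12,R)\le4\,e\big([g\le\tfrac12]\cap2RU_X,[g\le\tfrac14]\big)\le8\,\omega(768R).$$

As $c_2\ge768$, the upper estimates follow.

*Proof of* (a). Let $g$ be the convolution of $f$ with a centred Gaussian density $\varphi$ such that $\int\|z\|\varphi(z)\,dz\le\omega_0/8$. Then $g$ is convex and real-analytic, and its first and second derivatives are bounded. Jensen's inequality gives $g\ge f$, and the Lipschitz property gives $g\le f+\frac18$.

*Proof of* (b). The set $[f\le0]$ is the recession cone of $C$. It contains $v+D$, because $2^k(v+D)\subset C$ for all $k$. On the other hand, $P_k:=\mathbb R_+(v+L_k)$ is a closed convex cone and $C\subset P_k+(3\cdot2^k+1)U_X$. Hence $[f\le0]\subset\bigcap_kP_k$. This intersection equals $\mathbb R_+(v+D)$, since the diameters of the $K_k$ tend to $0$. □

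The two theorems describe all possible growth rates.

**Corollary 4.3** For a nondecreasing function $\omega:[1,\infty[\,\to\,]0,\infty[$ the following statements are equivalent:

(i) $\omega\sim\alpha_f(t,\cdot)$ for some $f\in\Gamma(X)$ and $t>\inf f$;

(ii) $\omega\sim\beta_f(t,\cdot)$ for some $f\in\Gamma(X)$ and $t>\inf f$;

(iii) $\omega\in\Omega_{n/2}$.

*Proof.* Theorem 4.1 shows that (i) and (ii) each imply (iii). For the converse, extend $\omega$ by $0$ on $]0,1[$ and apply Theorem 4.2 to $\omega/I_{n/2}(\omega)$. □

In particular, if $n<\infty$, then for every $f\in\Gamma(X)$ and $t>\inf f$

$$\lim_{R\to\infty}\frac{\alpha_f(t,R)}R=0,\qquad\liminf_{R\to\infty}\frac{(\ln R)^{2/n}\,\alpha_f(t,R)}R=0 .$$

The growth $R/(\ln R)^\gamma$ occurs if and only if $\gamma>2/n$. For instance, $R/\ln R$ is impossible in the plane and possible in dimension three. If $n=\infty$, the growth $R$ itself occurs.

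Some sufficient conditions for a global error bound are stated in terms of $f_\infty$; see [18, Th. 4.1]. One may therefore ask whether knowing the recession cone improves Theorem 4.1. It does so only through its lineality space.

**Corollary 4.4** Let $n<\infty$ and let $P\subset X$ be a closed convex cone which is not a linear subspace. Assume that $X_0:=P\cap(-P)$ has codimension $q\ge2$. Let $\omega:[1,\infty[\,\to\,]0,\infty[$ be nondecreasing. Then $\omega\sim\alpha_f(t,\cdot)$ for some $f\in\Gamma(X)$ with $[f_\infty\le0]=P$ and some $t>\inf f$ if and only if $\omega\in\Omega_{q/2}$.

*Proof.* Let $\pi:X\to X/X_0$ be the quotient map. The functions under consideration are constant along $X_0$. So they are exactly the functions $\hat f\circ\pi$ with $\hat f\in\Gamma(X/X_0)$ and $[\hat f_\infty\le0]=\pi(P)$. For the quotient norm we have $\alpha_{\hat f\circ\pi}=\alpha_{\hat f}$. Thus we may assume that $X_0=\{0\}$ and $q=n$. The necessity is then Theorem 4.1.

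For the sufficiency, choose $v^*$ positive on $P\setminus\{0\}$ and $v\in P$ with $\langle v,v^*\rangle=1$. The set $D:=\{y\in\ker v^*\mid v+y\in P\}$ is compact and convex, and $P=\mathbb R_+(v+D)$. For small $\eta>0$, the assumptions of Theorem 4.2(b) hold for the norm $sv+y\mapsto|s|+\eta\|y\|$, where $y\in\ker v^*$. A change of norm replaces $\alpha_f(t,\cdot)$ by an equivalent function, and $f_\infty=f$ for sublinear $f$. So Theorem 4.2, applied to a multiple of $\omega$, gives the result. □

## 5 Stationary sequences

A function of the class $\mathcal F$ has $f(x_k)\to\inf f$ whenever $d(0,\partial f(x_k))\to0$. For an arbitrary convex function, the subgradient inequality gives the same conclusion if $(1+\|x_k\|)\,d(0,\partial f(x_k))\to0$. In finite dimension a weaker rate already produces a minimizing subsequence, and the next result identifies it.

**Theorem 5.1** Let $(R_k)_{k\ge0}$ and $(\varepsilon_k)_{k\ge0}$ be positive sequences with $R_{k+1}\ge2R_k$. The following statements are equivalent:

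(i) for every $f\in\Gamma(X)$, every sequence $(x_k)$ with $\|x_k\|\le R_k$ and $d(0,\partial f(x_k))\le\varepsilon_k$ for all large $k$ satisfies $\liminf f(x_k)=\inf f$;

(ii) the same holds for every nonnegative Lipschitz sublinear $f$;

(iii) the sequence $\big(1/(R_k\varepsilon_k)\big)$ does not belong to $\ell^{n/2}$.

If $n<\infty$, one may use real-analytic Lipschitz convex functions in (ii) instead.

*Proof.* Put $p:=n/2$ and $b_k:=1/(R_k\varepsilon_k)$. The implication (i) $\Rightarrow$ (ii) is clear.

(iii) $\Rightarrow$ (i) If (i) fails, there are $f$, $(x_k)$ and $t>\inf f$ with $f(x_k)\ge t$ for large $k$. Then $b_k\le\beta_f(t,R_k)/R_k$ for large $k$. Theorem 4.1 and (5) give $(b_k)\in\ell^p$.

(ii) $\Rightarrow$ (iii) Assume that $(b_k)\in\ell^p$. After dropping finitely many terms we have $R_0\ge c_2$. Set $\omega:=0$ on $]0,1[$ and

$$\omega(R):=1+\sum_{j:\,R_j\le c_2R}\varepsilon_j^{-1}\qquad(R\ge1).$$

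For $R_k\le c_2R<R_{k+1}$ we have $\omega(R)-1\le R_kb_k'$, where $b_k':=\sum_{j\le k}2^{j-k}b_j$. Young's inequality gives $(b_k')\in\ell^p$. For finite $p$,

$$\int_{R_k/c_2}^\infty\Big(\frac{R_kb_k'}R\Big)^p\frac{dR}R=\frac{(c_2b_k')^p}p,$$

while for $p=\infty$ we use $R_kb_k'/R\le c_2b_k'$. Hence $N:=I_p(\omega)<\infty$.

Apply Theorem 4.2 to $\omega/N$. Let $g$ be the sublinear function it provides or, if $n<\infty$, the analytic one. Then

$$\beta_g(1,R_k)\ge\frac{\omega(R_k/c_2)}{c_2N}>\frac1{c_2N\varepsilon_k}.$$

So there are points $x_k\in R_kU_X$ with $g(x_k)\ge1$ and $d(0,\partial g(x_k))<c_2N\varepsilon_k$. Since $\inf g\le\frac18$, the function $g/(c_2N)$ violates (ii). □

For example, take $R_k=2^k$ and $\varepsilon_k=(k+1)^\gamma2^{-k}$. In finite dimension $n$, statement (i) holds exactly for $\gamma\le2/n$. In infinite dimension it holds exactly for $\gamma<0$.

We end with a property of stationary sequences which, in contrast to the criteria of [18], does not extend to any infinite dimensional space.

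**Corollary 5.2** The space $X$ is finite dimensional if and only if, for every $f\in\Gamma(X)$,

$$x_k^*\in\partial f(x_k),\quad\|x_k^*\|\to0,\quad\sup_k\|x_k\|\,\|x_k^*\|<\infty\quad\Longrightarrow\quad f(x_k)\to\inf f .$$

*Proof.* If $n=\infty$, Theorem 5.1 with $R_k=2^k$ and $\varepsilon_k=2^{-k}$ gives a counterexample.

Let $n<\infty$, and suppose that $f(x_k)\ge t>\inf f$ along a subsequence. Along it we have $1/\|x_k^*\|\le\beta_f(t,1+\|x_k\|)$. Since $\beta_f(t,\cdot)$ is finite and nondecreasing, $\|x_k\|\to\infty$. By Theorem 4.1 and (5), $\beta_f(t,R)=o(R)$ as $R\to\infty$. Hence $\|x_k\|\,\|x_k^*\|\to\infty$ along the subsequence, a contradiction. □
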